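# NAG-FI WITH FINITELY MANY NEWTON ITERATIONS: SHARP EXPONENTS FOR CONSTANT PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NAG-FI is a fully implicit discretization of an accelerated gradient flow, proposed by Leplat et al., whose steps are computed by Newton's method. On strongly convex quadratics it is stable for every step size. We determine how much of this survives on smooth strongly convex functions with condition number $\kappa$. We assume constant parameters, no noise, and $m$ undamped Newton iterations per step. If Newton's method starts from any linear predictor with bounded memory and bounded coefficients, the global worst-case rate is at best $1-O(\kappa^{-(2m+1)/(4m+1)})$. A heavy-ball predictor attains this exponent. Starting from the current iterate or from the extrapolated point gives the exact exponents $m/(2m-1)$ and $2m/(4m-1)$. All constants are independent of $m$. Within this family, no fixed $m$ reaches Nesterov's exponent $1/2$, and the best $m$ costs $\Theta(\sqrt\kappa\log\kappa)$ linear solves per constant-factor reduction of the error.

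## 1 INTRODUCTION

Implicit discretizations promise large step sizes, and hence fast optimizers. Leplat et al. (2022) develop this idea for quadratics. Their semi-implicit method NAG-GS admits steps of order $\kappa^{-1/2}$, and their fully implicit method NAG-FI admits all steps. For general objectives they solve the implicit equation by Newton's method. They suggest the result as a basis for second-order optimizers and leave the difficulty of this solve to future work (their Appendix A.2).

On a quadratic, one Newton iteration is exact, so the quadratic theory says nothing about the number of iterations or their starting point. We show that these two choices determine the exponent of $\kappa$.

**Main contributions.** For noise-free NAG-FI with constant parameters and $m$ undamped Newton iterations per step:

- We prove that no linear predictor of bounded size gives a worst-case exponent below $(2m+1)/(4m+1)$, and that this exponent is attained.
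- We find the exact exponent for three standard predictors. In particular, a Levenberg–Marquardt step with Nesterov momentum has exponent $2/3$, whereas replacing its exact Hessian by zero gives $1/2$.
- For two of these predictors, at critical damping and large $\kappa$, we find the largest stable step up to an absolute constant. Between that threshold and $\kappa^{-1/2}$, we construct attracting cycles on $C^\infty$ functions of five variables.

**Organization.**

- Section 1.1 recalls the flow and its implicit discretization.
- Section 2 defines the method and states the theorems.
- Section 3 gives examples, and Section 4 discusses earlier work.
- Appendices A and B contain the proofs.

### 1.1 Preliminaries

Let $\mathcal S$ be the class of $C^\infty$ functions, in any finite dimension, with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$. Write $\kappa=L/\mu$, and let $x^\star$ be the minimizer. The flow of Luo & Chen (2021), with constant $\gamma>0$, is
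$$\dot x=v-x,\qquad \gamma\dot v=\mu(x-v)-\nabla f(x).$$
NAG-FI is the backward Euler method for this flow, with step $\alpha>0$ and $v_0=x_0$. Its first equation gives
$$v_{k+1}=x_{k+1}+(x_{k+1}-x_k)/\alpha. \tag{1}$$
As in Leplat et al., we use (1) to eliminate $v$. The next iterate is then the root of
$$R_k(u)=u+s\nabla f(u)-y_k,\qquad y_k=x_k+\beta(x_k-x_{k-1}), \tag{2}$$
where
$$\beta=(1+\alpha+\alpha\mu/\gamma)^{-1},\qquad s=\alpha^2\beta/\gamma. \tag{3}$$
Critical damping is the choice $\gamma=\mu$. Our lower bounds on the rate allow every $s>0$ and $\beta\in[0,1)$.

## 2 MODEL AND THEORY

### 2.1 NAG-FI with $m$ Newton iterations

**Algorithm 1.**

> **Input:** $x_0$, $s>0$, $\beta\in[0,1)$, $m\ge1$. Set $x_k=x_0$ for $k<0$.
>
> For $k=0,1,\dots$:
> 1. Compute a starting point $u_0$ with the predictor.
> 2. For $i=0,\dots,m-1$, set $u_{i+1}=u_i-(I+s\nabla^2f(u_i))^{-1}R_k(u_i)$.
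> 3. Set $x_{k+1}=u_m$.

We call $u_0,\dots,u_{m-1}$ the *Newton points*. They are the only points at which a Hessian is evaluated. The worst-case rate is
$$\rho=\limsup_{n\to\infty}\Big(\sup_{f\in\mathcal S,\ x_0\ne x^\star}\frac{\|x_n-x^\star\|}{\|x_0-x^\star\|}\Big)^{1/n}.$$

### 2.2 Predictors

Leplat et al. leave $u_0$ unspecified. For an integer $K\ge1$, a *linear predictor of size $K$* is
$$u_0=y_k+\sum_{l=0}^{K-1}\big[a_l(x_{k-l}-x_{k-l-1})-s\,c_l\nabla f(x_{k-l})\big],\qquad \sum_l(|a_l|+|c_l|)\le K. \tag{4}$$
The real coefficients may depend on $s,\beta,m,\mu,L$, but not on $k$. This covers polynomial extrapolation of any fixed order, applied to the iterates or to the gradients.

We attach an integer $j$ to each of three predictors of size $1$:

| Predictor | $u_0$ | $j$ |
|---|---|---|
| (P1) current iterate | $x_k$ | $m$ |
| (P2) extrapolated point | $y_k$ | $2m$ |
| (P3) heavy-ball step | $y_k-s\nabla f(x_k)$ | $2m+1$ |

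Predictor (P3) has the form that NAG-GS takes once $v$ is eliminated. Put
$$r_j=\kappa^{-j/(2j-1)},\qquad\text{so that}\qquad \kappa^{-1}\le r_j\le\kappa^{-1/2}.$$

### 2.3 Convergence analysis beyond the quadratic case

**Theorem 1.** *For every $K$ there is a constant $C_K$ such that, for all $\kappa,m,s,\beta$ and every linear predictor of size $K$,*
$$\rho\ge1-C_K\,\kappa^{-(2m+1)/(4m+1)}.$$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for (P1), (P2) and (P3), and for all $\kappa$ and $m$.*

*(a) For all $s$ and $\beta$, we have $\rho\ge1-Cr_j$.*

*(b) If $s,\beta$ are given by (3) with $\gamma=\mu$ and $0<\alpha\le r_j/36$, then for every $f\in\mathcal S$,*
$$\|x_n-x^\star\|^2\le(\kappa+1)(1+\alpha/2)^{-n}\|x_0-x^\star\|^2.$$

The optimally tuned rate is therefore $1-\Theta(r_j)$, and (P3) shows that Theorem 1 is sharp.

**Theorem 3.** *There is an absolute constant $C'$ with the following property. Use (P2) or (P3), and parameters (3) with $\gamma=\mu$. If $\kappa\ge C'$ and $\alpha\ge C'r_j$, then $\rho\ge1$.*

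*If also $\alpha\le\kappa^{-1/2}$, there are an $f\in\mathcal S$ on $\mathbb R^5$ and a nonempty open set of starting points from which the iterates approach a periodic orbit that does not contain $x^\star$.*

**Remark 1 (Regularity).** All our hard functions have bounded third derivatives. Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ dilates the runs by $\lambda$ and divides the third derivative by $\lambda$. The lower bounds thus persist under any prescribed positive Lipschitz constant for the Hessian. They are global bounds, and do not restrict the local rate near the minimizer of a fixed function.

The proofs are arranged as follows.

- Appendix A proves Theorem 2(b).
- Appendix B.1 constructs functions with prescribed gradients and Hessians.
- Appendix B.2 restricts the parameters of any fast method.
- Appendices B.3 and B.4 construct a cycle for the remaining parameters and reach it from rest.
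- Appendix B.5 completes the proofs of the lower bounds.

## 3 EXAMPLES

### 3.1 Few Newton iterations

By Theorem 2, the optimal value of $1/(1-\rho)$ is of order $\kappa^p$, with the following exponents $p$.

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| (P1) | $1$ | $2/3$ | $3/5$ |
| (P2) | $2/3$ | $4/7$ | $6/11$ |
| (P3) | $3/5$ | $5/9$ | $7/13$ |

For $m=1$, (P1) is the linearly implicit Euler method, which has the same exponent as gradient descent. Predictor (P2) gives
$$x_{k+1}=y_k-\big(s^{-1}I+\nabla^2f(y_k)\big)^{-1}\nabla f(y_k).$$
Deleting the Hessian from this formula gives Nesterov's method, whose exponent is $1/2$ (Nesterov, 2018). The exact Hessian therefore costs a factor of order $\kappa^{1/6}$ in the worst case, even after $s$ and $\beta$ are retuned.

### 3.2 The total number of linear solves

When $\rho<1$, the number of linear solves per factor $e$ of error reduction is $m/\log(1/\rho)$. Fix $K$ and let $\kappa$ be large. Theorem 1 bounds this number below by a constant times
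$$m\sqrt\kappa\,\kappa^{1/(8m+2)}\ \ge\ \frac{m}{8m+2}\sqrt\kappa\log\kappa\ \ge\ \frac1{10}\sqrt\kappa\log\kappa.$$
Theorem 2(b) attains this order with $m=\lceil\log\kappa\rceil$.

## 4 RELATED WORKS

**Implicit and inexact steps.** Leplat & Hildebrand (2026) study the fully implicit scheme under noise, including inner solves stopped by a residual test. Algorithm 1 also has the form of Catalyst with a fixed inner budget (Lin et al., 2018). The accuracy that we require for (P2) corresponds to Catalyst's relative criterion, so that case of Theorem 2(b) is essentially known. Our upper bounds use the Lyapunov function of Luo & Chen (2021). To our knowledge, the lower bounds for Newton inner iterations and the optimality of (P3) are new.

**Other outer loops.** Monteiro & Svaiter (2013) update $v$ by a gradient step instead of (1), and tolerate a constant relative error. Carmon et al. (2022) remove Catalyst's logarithm by randomization. Doikov (2026) accelerates Newton's method using bounds on the Hessian's Lipschitz constant and the initial distance. Our lower bounds do not apply to these methods.

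**Lower bounds.** Arjevani & Shamir (2017) use the idea that pointwise Hessians can be made uninformative. Such oracle bounds cannot exceed the exponent $1/2$, since they also apply to Nesterov's method. From Goujaud et al. (2023) we take cycles on roots of unity, together with smoothing and dilation. Sharper results for first-order momentum methods are due to Hernanz (2026) and Pasechnyuk-Vilensky & Takáč (2026). The latter also use sums of rotating modes, and one extra coordinate to start from rest. Our cycles are sustained by the error of the Newton iterations, and their second mode is chosen to defeat the predictor.

## 5 CONCLUSION AND FURTHER WORKS

With constant parameters, $m$ undamped Newton iterations and a linear predictor of bounded size, the best worst-case exponent of NAG-FI is $\frac12+\frac1{8m+2}$. We have not optimized the constants. Varying or random step sizes, damped inner iterations, nonlinear predictors, and predictors whose size grows with $\kappa$ remain to be studied.

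## A PROOF OF THE UPPER BOUNDS

Normalize $x^\star=0$, $f(0)=0$ and $\mu=\gamma=1$. Then $L=\kappa$, $\beta=1/(1+2\alpha)$ and $s=\alpha^2\beta$. Put $\varepsilon=\alpha^2\kappa\ge sL$. The assumption $\alpha\le r_j/36$ gives
$$\varepsilon\le36^{-2},\qquad \varepsilon^j=\alpha(\alpha/r_j)^{2j-1}\le\alpha/36. \tag{5}$$

Let $p_k=(x_k-x_{k-1})/\alpha$, $v_k=x_k+p_k$, $g_k=\nabla f(x_k)$ and $E_k=f(x_k)+\frac12\|v_k\|^2$. We drop the index $k$ and write $+$ for $k+1$. Define
$$e=R_k(x_+)/s,\qquad q=p_++g_+-e.$$
Then $x_+=y-s(g_+-e)$. Equivalently, $(1+2\alpha)p_+=p-\alpha(g_+-e)$, and so $v_+-v=-\alpha q$.

**The energy.** Smoothness and convexity give
$$f(x_+)-f(x)\le\alpha\langle g_+,p_+\rangle-\frac{\|g_+-g\|^2}{2\kappa}.$$
Adding $\frac12\|v_+\|^2-\frac12\|v\|^2=-\alpha\langle v_+,q\rangle-\frac{\alpha^2}2\|q\|^2$ yields
$$E_+-E\le-\alpha\langle g_+,x_+\rangle-\alpha\langle v_+,p_+\rangle+\alpha\langle v_+,e\rangle-\frac{\alpha^2}2\|q\|^2-\frac{\|g_+-g\|^2}{2\kappa}.$$
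We use three facts:

- $\langle g_+,x_+\rangle\ge f(x_+)+\frac12\|x_+\|^2$;
- $2\langle v_+,p_+\rangle=\|v_+\|^2+\|p_+\|^2-\|x_+\|^2$;
- $\langle v_+,e\rangle\le\frac12E_++\|e\|^2$.

They give
$$\Big(1+\frac\alpha2\Big)E_+\le E+\alpha\|e\|^2-\Big[\frac\alpha2\|p_+\|^2+\frac{\alpha^2}2\|q\|^2+\frac{\|g_+-g\|^2}{2\kappa}\Big]. \tag{6}$$

**The Newton error.** Let $\bar H$ be the mean Hessian on $[u_i,u_{i+1}]$. Then
$$R_k(u_{i+1})=s(\bar H-\nabla^2f(u_i))(u_{i+1}-u_i),\qquad \|u_{i+1}-u_i\|\le\|R_k(u_i)\|.$$
Each iteration therefore multiplies the residual norm by at most $\varepsilon$. Since $\|R_k(u_0)\|\le s\|e\|+(1+\varepsilon)\|u_0-x_+\|$, we obtain
$$s\|e\|\le2\varepsilon^m\|u_0-x_+\|.$$
Now apply (5) to each predictor.

- For (P1), $u_0-x_+=-\alpha p_+$. Hence $\|e\|\le4\varepsilon^m\|p_+\|/\alpha\le\|p_+\|/9$.
- For (P2), $u_0-x_+=s(q-p_+)$. Hence $\|e\|^2\le\frac29\alpha(\|q\|^2+\|p_+\|^2)$.
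- For (P3), $u_0-x_+=s(g_+-g-e)$. Hence $\|e\|\le3\varepsilon^m\|g_+-g\|$. As $\alpha\varepsilon^{2m}=\varepsilon^{2m+1}/(\alpha\kappa)\le1/(36\kappa)$, we get $\alpha\|e\|^2\le\|g_+-g\|^2/(4\kappa)$.

In each case the bracket in (6) is at least $\alpha\|e\|^2$. Thus $E_n\le(1+\alpha/2)^{-n}E_0$. Since $E_n\ge\frac12\|x_n\|^2$ and $E_0\le\frac{\kappa+1}2\|x_0\|^2$, Theorem 2(b) follows. □

## B PROOF OF THE LOWER BOUNDS

Replacing $(f,\mu,L,s)$ by $(sf,s\mu,sL,1)$ changes neither the iterates nor $\kappa$. **Throughout this appendix, $s=1$.** Define
$$Q(z)=(1-z)(1-\beta z),\quad a(z)=\sum_la_lz^{l+1},\quad c(z)=\sum_lc_lz^{l+1},\quad b=a(1).$$
If $z$ denotes the backward shift, then $x_{k+1}-y_k=Q(z)x_{k+1}$.

### B.1 Prescribing gradients and Hessians

Call $f$ *admissible* if it is $C^\infty$, has bounded third derivative, and satisfies $\mu I\prec\nabla^2f\prec LI$ at every point. We will use the following elementary fact.

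**(F)** For vectors $w\ne0$ and $w'$, there is a symmetric matrix $E$ with $Ew=w'$ and $\|E\|=\|w'\|/\|w\|$.

Indeed, one can take a multiple of a reflection or of the identity.

**Lemma 1.** *Let $f$ be admissible, $u$ a point, and $H$ a symmetric matrix with $\mu I\prec H\prec LI$. One can change $f$ in an arbitrarily small neighborhood of $u$, preserving admissibility and $\nabla f(u)$, so that $\nabla^2f(u)=H$. The tensor $\nabla^3f(u)$ can also be given any symmetric value.*

*Proof.* Take $u=0$ and $E=H-\nabla^2f(0)$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $\psi(x)=\phi(\epsilon\log(\epsilon/\|x\|))$ and $\psi(0)=1$. This function equals $1$ near $0$ and vanishes for $\|x\|\ge\epsilon$. Moreover,
$$\|\nabla\psi\|=O(\epsilon/\|x\|),\qquad \|\nabla^2\psi\|=O(\epsilon/\|x\|^2).$$
On $\|x\|\le\epsilon$, the Hessian of $f+\frac12\psi\langle Ex,x\rangle$ is therefore
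$$(1-\psi)\nabla^2f(0)+\psi H+O(\epsilon).$$
It equals $H$ at $0$ and satisfies the strict bounds for small $\epsilon$.

To set the third derivative, add a cubic form times a standard cutoff of radius $\epsilon'$. This changes the Hessian by $O(\epsilon')$ and preserves the first two derivatives at $0$. □

**Lemma 2.** *Let $\mu<\mu'<L'<L$. Consider finitely many triples $(u,G,F)$ with distinct points $u$. Suppose that every ordered pair satisfies*
$$F'-F-\langle G,u'-u\rangle\ge\frac{\mu'}2\|u'-u\|^2+\frac{\|G'-G-\mu'(u'-u)\|^2}{2(L'-\mu')}. \tag{7}$$
*Then some admissible $f$ has $\nabla f(u)=G$ for every triple.*

*Proof.* By Taylor et al. (2017, Theorem 4), (7) holds if and only if some $\mu'$-strongly convex function with $L'$-Lipschitz gradient has values $F$ and gradients $G$ at the points $u$. Mollify this function. The result has Hessian spectrum in $[\mu',L']$ and bounded third derivative.

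Its gradient errors at the given points tend to zero with the mollification radius. Correct them by affine functions times fixed cutoffs with disjoint supports. The resulting change in the Hessian also tends to zero. □

### B.2 Three tests in one dimension

**Lemma 3.** *Let $M=2^{K+9}$ and $\kappa\ge M$. If $\rho\le1-r$ with $0<r<1$, then:*

*(a) $\mu\ge r^2$ and $1-\beta\le2\mu/r$;*

*(b) $L<M$;*

*(c) $(L/(4M))^m|b|\le8K^2\mu/r$.*

*Proof.* Fix $\sigma,\eta\in(\mu,L)$. Consider the scalar run from $x_0=1$ in which every gradient is $\sigma u$ and every Hessian is $\eta$. Up to time $n$, it visits finitely many points. Apply Lemma 1 to $\sigma x^2/2$ at its Newton points, using sufficiently small neighborhoods. This realizes the run up to time $n$ on an admissible function with minimizer $0$. Hence $\limsup|x_n|^{1/n}\le1-r$. The same conclusion holds for $\sigma=\eta=\mu$, using the quadratic itself.

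Each Newton iteration multiplies the difference from the root $y_k/(1+\sigma)$ by $\tau=(\eta-\sigma)/(1+\eta)$. With $T=\tau^m$,
$$x_{k+1}=(1-T)\frac{y_k}{1+\sigma}+Tu_0.$$
Thus $\chi(z)x_k=0$ for $k\ge1$, where
$$\chi(z)=Q(z)+\frac{(1-T)\sigma}{1+\sigma}(1-Q(z))-T(1-z)a(z)+T\sigma c(z).$$
We have $\chi(0)=1$, $\deg\chi\le K+1$, and
$$\chi(1)=\frac{(1-T)\sigma}{1+\sigma}+T\sigma c(1),\qquad \chi'(1)=-(1-\beta)\frac{1+T\sigma}{1+\sigma}+Tb+T\sigma c'(1).$$

Since $x_k=1$ for $k\le0$, the generating function of the increments is
$$\sum_{k\ge1}(x_k-x_{k-1})z^k=-\frac{\chi(1)z}{\chi(z)}.$$
The run is not constant, so $\chi(1)\ne0$. The series converges for $|z|<1/(1-r)$, so $\chi$ has no zeros there. For any $D\ge\deg\chi$ we can therefore write $\chi(z)=\prod_{l=1}^D(1-\nu_lz)$ with $|\nu_l|\le1-r$. Consequently,
$$r^D\le|\chi(1)|\le2^D,\qquad |\chi'(1)|\le D|\chi(1)|/r. \tag{8}$$

(a) Take $\sigma=\eta=\mu$, so that $T=0$, and use (8) with $D=2$.

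(b) Suppose $L\ge M$. For at least one $\sigma\in\{L/4,L/2\}$ we have $|1-\sigma c(1)|\ge1/3$. Take this $\sigma$ and $\eta=2\mu$. Then
$$|T|\ge|\tau|\ge\frac{L/8}{3L/M}=\frac M{24}.$$
Write
$$\chi(1)=\frac\sigma{1+\sigma}-T\Big(1-\sigma c(1)-\frac1{1+\sigma}\Big).$$
As $1/(1+\sigma)\le1/12$, we get $|\chi(1)|\ge M/96-1>2^{K+1}$. This contradicts (8).

(c) Take $\sigma=2\mu$ and $\eta=L/2$. By (b), $L/(4M)\le\tau<1$. Hence $|\chi(1)|\le2K\mu$. Using (8), part (a) and $|c'(1)|\le K^2$, we obtain
$$T|b|\le\frac{2K(K+1)\mu}r+\frac{2\mu}r+2K^2\mu\le\frac{8K^2\mu}r.\qquad\square$$

### B.3 A cycle in four dimensions

The cycle rotates slowly in one plane. In a second plane it carries a small oscillation that the predictor misses. The Hessians convert this prediction error into the push needed to keep the rotation going.

**Proposition 1.** *There is $\ell_0=\ell_0(K)\in(0,1/10]$ with the following property. Let $0<\ell\le\min(L,\ell_0)$ and $t=\ell/10$. Take either $j=2m+1$ and any predictor of size $K$, or $j=2m$ and (P2). If*
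$$\max(1-\beta,\mu)\le10^{-7}t^j,\qquad |b|\le10^{-7}t^{m+1}, \tag{9}$$
*then, for some admissible $f$ on $\mathbb R^4$, the recursion of Algorithm 1 has a periodic orbit $(\bar x_k)_{k\in\mathbb Z}$ on which $\nabla f\ne0$. For (P2) and (P3), the orbit can be made locally exponentially attracting.*

*Proof.* Constants in $O(\cdot)$ depend only on $K$, and $\ell_0$ is taken small relative to them. Choose an integer $N$ such that, with $\theta=2\pi/N$ and $\zeta=e^{\mathrm i\theta}$,
$$h:=|1-\zeta|\in\big[t^{j/2}/200,\ t^{j/2}/100\big].$$
Put $\delta=\sqrt\ell\,h^2/100$. From (9) and $j\ge2$, and because $b=0$ for (P2),
$$h\le\ell/1000,\qquad 1-\beta\le h^2,\qquad \mu\le h^2/100,\qquad |b|h\le\delta/100.$$

**Step 1: the orbit.** The polynomial
$$\Pi(z)=Q(z)(1-c(z))-(1-z)a(z)$$
has $\Pi(0)=1$ and degree at most $K+2<N$. Its mean over the $N$th roots of unity is therefore $1$. Choose such a root $\xi$ with $|\Pi(\xi)|\ge1$. In $\mathbb C^2=\mathbb R^4$, define points and intended gradients by
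$$\bar x_k=(\zeta^k,\ \delta\xi^{-k}),\qquad g_k=(h^2\zeta^k,\ -\delta Q(\xi)\xi^{-k}).$$

Consider the step that should produce $\bar x_k$. Let $e_k=\bar x_k+g_k-y_{k-1}$ be its final residual, and $o_k=u_0-\bar x_k$ its prediction error. With $z=\zeta^{-1}$,
$$e_k=\big((Q(z)+h^2)\zeta^k,\ 0\big),\qquad o_k=\big(\Phi\zeta^k,\ -\delta\Pi(\xi)\xi^{-k}\big),$$
where $\Phi=-Q(z)+(1-z)a(z)-h^2c(z)$.

The identity $Q(z)+h^2=(1-z)(h^2+(1-\beta)z)$ gives $\|e_k\|\le2h^3$. Also $c(z)=c(1)+O(h)$, and
$$(1-z)z^{l+1}=h\big[\sin((l+\tfrac32)\theta)+\mathrm i\cos((l+\tfrac32)\theta)\big].$$
Hence $\operatorname{Re}\Phi=O(h^2)$ and $\operatorname{Im}\Phi=bh+O(h^3)$. Since $h^3=O(\sqrt\ell\,\delta)$, we get $|\operatorname{Im}\Phi|\le\delta/50$.

Let $n_k=(\mathrm i\zeta^k,0)$ be the unit tangent. We have shown the first two parts of
$$\delta\le\|o_k\|=O(h^2),\qquad |\langle o_k,n_k\rangle|\le\|o_k\|/50,\qquad \|e_k\|\le t^m\|o_k\|. \tag{10}$$
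If $j=2m+1$, the third part follows from $2h^3\le t^m\sqrt t\,h^2/50\le t^m\delta$. If $j=2m$, it follows from $2h^3\le t^mh^2/50$ and $|\Phi|=|Q(z)|\ge h^2/2$.

**Step 2: the gradients.** Let
$$P_k=\tfrac\ell2(I-n_kn_k^\top)+h^2n_kn_k^\top.$$
For $k$ modulo $N$ and $o\in\{0,o_k,to_k,\dots,t^{m-1}o_k\}$, prescribe the triple
$$u=\bar x_k+o,\qquad G=g_k+P_ko,\qquad F=\langle g_k,o\rangle+\tfrac12\langle P_ko,o\rangle.$$
We check (7) with $\mu'=2\mu$ and $L'=3\ell/4$. Triples with the same $k$ come from one quadratic with spectrum in $[\mu',L']$, so they satisfy it.

For $k\not\equiv k'$, put $d=|\zeta^{k'}-\zeta^k|\ge h$, $\Delta x=\bar x_{k'}-\bar x_k$ and $\Delta g=g_{k'}-g_k$. Then $d/2\le\|u'-u\|\le2d$, so the points are distinct. The left side of (7) equals
$$-\langle g_k,\Delta x\rangle+\langle\Delta g,o'\rangle-\langle P_ko,\Delta x\rangle+\Big[\tfrac12\langle P_{k'}o',o'\rangle+\tfrac12\langle P_ko,o\rangle-\langle P_ko,o'\rangle\Big].$$
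We estimate the four terms in turn.

- The first is $h^2d^2/2+O(\delta^2)$.
- Since $\|\Delta g\|\le h^2d+8\delta$, the second is $O(\sqrt\ell\,h^2d^2)$.
- Decompose vectors along $(\zeta^k,0)$, along $n_k$, and in the second plane. The components of $\Delta x$ have norms at most $d^2/2$, $d$ and $2\delta$. Those of $P_ko$ are $O(\ell h^2)$, $O(h^4)$ and $O(\ell h^2)$. The third term is thus $O(\ell h^2d^2)$.
- The bracket is $O(\ell h^4)$.

The left side of (7) is therefore $(\frac12+O(\sqrt\ell))h^2d^2$. On the right side,
$$\|G'-G-\mu'(u'-u)\|\le h^2d+8\delta+O(\ell h^2)+4\mu d\le\tfrac1{10}\sqrt\ell\,hd.$$
As $2(L'-\mu')\ge\ell$, the right side is at most $4\mu d^2+h^2d^2/100\le h^2d^2/20$. So (7) holds, and Lemma 2 gives an admissible function with these gradients.

**Step 3: the Hessians.** We want the Newton points to be $u_i=\bar x_k+t^io_k$ for $i<m$, followed by $u_m=\bar x_k$. Put $t_i=t$ for $i<m-1$, and $t_{m-1}=0$. Then
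$$u_i-u_{i+1}=(1-t_i)t^io_k,\qquad R_{k-1}(u_i)=e_k+t^i(I+P_k)o_k.$$
The Newton equation $(I+H)(u_i-u_{i+1})=R_{k-1}(u_i)$ is equivalent to
$$\big(H-\tfrac\ell2I\big)o_k=\frac{t^{-i}e_k+(P_k-\frac\ell2I)o_k+t_i(1+\frac\ell2)o_k}{1-t_i}.$$
By (10), the right side has norm at most
$$\frac{t+\ell/100+t(1+\ell/2)}{1-t}\|o_k\|\le\frac\ell4\|o_k\|.$$
Fact (F) gives a symmetric solution $H$ with spectrum in $[\ell/4,3\ell/4]\subset(\mu,L)$. Install these Hessians by Lemma 1, in neighborhoods that contain no other prescribed point. Then $(\bar x_k)$ is an orbit, and $\|g_k\|\ge h^2$.

**Step 4: attraction for (P2) and (P3).** Let $J_i=I+\nabla^2f(u_i)$. Differentiating a Newton iteration with respect to $u_i$ and $y$ gives
$$\mathrm du_{i+1}=J_i^{-1}(S_i\,\mathrm du_i+\mathrm dy),\qquad S_i=\nabla^3f(u_i)[u_i-u_{i+1}].$$
Since $u_i\ne u_{i+1}$, Lemma 1 lets us make $S_i$ any symmetric matrix.

If $m\ge2$, take $S_{m-2}=0$ and $S_{m-1}=-J_{m-2}$. Then $\mathrm dx_{k+1}=0$.

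If $m=1$, take $S_0=-I$, and also set $\nabla^2f(\bar x_k)=\frac\ell2I$. This is allowed because $\bar x_k$ is not a Newton point. Then $\mathrm dx_{k+1}=0$ for (P2), and $\|\mathrm dx_{k+1}\|\le\frac\ell2\|\mathrm dx_k\|$ for (P3).

In all cases the linearized period map has spectral radius below $1$. □

### B.4 Reaching the cycle from rest

**Proposition 2.** *Under the assumptions of Proposition 1, with $\ell_0(K)$ small enough, there is an admissible function on $\mathbb R^5$ on which a run of Algorithm 1 approaches a periodic orbit with nonzero gradients. In particular, $\rho\ge1$. For (P2) and (P3), this happens for a nonempty open set of starting points.*

*Proof.* Let $f$ be given by Proposition 1, with minimizer $x^\star$. We will modify $\tilde f(x,w)=f(x)+\sigma w^2/2$, where $\sigma\in[\ell/3,\ell/2]$, near finitely many points.

**Step 1: separating the points.** Let $\omega_k$ be the run on $\sigma w^2/2$ from $1$. Thus $\omega_k=1$ for $k\le0$, and
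$$(1+\sigma)\omega_{k+1}=(1+\beta)\omega_k-\beta\omega_{k-1}.$$
Let $\pi_k$ be the prediction (4) at step $k$ of this run. Both characteristic roots lie inside the unit disc, so $\omega_k,\pi_k\to0$.

These numbers are rational functions of $\sigma$. Expand them at $\sigma=0$ as
$$\omega_k=1-A_k\sigma+\cdots,\qquad \pi_k=1-B_k\sigma+\cdots.$$
Then
$$A_{k+1}-A_k=1+\beta+\dots+\beta^k,\qquad B_k-A_k\to\frac{\beta+b}{1-\beta}+c(1).$$
The limit is positive by (9), when $\ell_0$ is small. For all large $k$, it follows that $B_k>A_l$ for every $l\le k$, and $B_k\ne B_l$ for every $l\ne k$. Furthermore, at $\sigma=-1$ the function $\omega_l$ has a pole of order exactly $l$, while $\pi_k$ has a pole of order at most $k$.

So, for large $k$, the rational function $\pi_k$ differs from $0$, from every $\omega_l$, and from every other $\pi_l$. Fix a block $\mathcal I=\{k_0,\dots,k_0+K\}$ of such indices. Excluding countably many values of $\sigma$, we can make these differences hold numerically for all $k\in\mathcal I$.

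Next choose $\tau\in(0,\ell/10)$ so that the numbers
$$\omega_{k+1}+\tau^i(\pi_k-\omega_{k+1}),\qquad k\in\mathcal I,\ 1\le i<m,$$
differ from one another, from $0$, and from all $\omega_l$ and $\pi_l$. They are distinct nonconstant polynomials in $\tau$, so again only countably many values are excluded.

**Step 2: steering.** For large $W$, define the intended run by
$$X_k=(x^\star,W\omega_k)\quad(k\le k_0),\qquad X_k=(\bar x_k,W\omega_k)\quad(k>k_0).$$
Because $\tilde f$ is separable, every step $k\notin\mathcal I$ already produces $X_{k+1}$. Its Newton points have last coordinate $W\pi_k$ or $W\omega_{k+1}$.

For $k\in\mathcal I$, let $U_0$ be the prediction. Set $U_i=X_{k+1}+\tau^i(U_0-X_{k+1})$ for $i<m$, and $U_m=X_{k+1}$. Put $\tau_i=\tau$ for $i<m-1$, and $\tau_{m-1}=0$. The vector
$$R_k(U_i)-\frac{1+\sigma}{1-\tau_i}(U_i-U_{i+1})$$
has last coordinate zero and does not depend on $W$. Meanwhile $\|U_i-U_{i+1}\|\to\infty$ as $W\to\infty$. By (F), the Newton equation has a symmetric solution
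$$H=\frac{\sigma+\tau_i}{1-\tau_i}I+o(1).$$
Its spectrum lies in $(\mu,L)$ for large $W$.

By Step 1, each of these points $U_i$, $i<m$, has a nonzero last coordinate shared by no other point of the run. The last coordinates of the run accumulate only at $0$. Lemma 1 therefore installs the Hessians in neighborhoods that avoid all other points of the run and stay away from $w=0$. The modified function produces $(X_k)$, which approaches the orbit $(\bar x_k,0)$.

Near this orbit the function is still separable. For (P2) and (P3), the orbit is therefore attracting in $\mathbb R^5$. Each iterate depends continuously on $X_0$, so nearby starting points also enter its basin. □

### B.5 Conclusion of the proofs

Set $C=10^9K^2M/\ell_0$.

**Proof of Theorems 1 and 2(a).** For Theorem 1, take $j=2m+1$. Suppose that $\rho\le1-r$ for some $r\in(Cr_j,1)$. Since $r_j\ge1/\kappa$, we have $\kappa>C\ge M$, so Lemma 3 applies. Part (a) gives $L\ge\kappa r^2$, whence
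$$L^{j-1}\kappa r\ge\kappa^jr^{2j-1}=(r/r_j)^{2j-1}\ge C^j.$$
Therefore
$$\frac\mu r=\frac L{\kappa r}\le\Big(\frac LC\Big)^j,\qquad \max(1-\beta,\mu)\le2\Big(\frac LC\Big)^j. \tag{11}$$
Part (b) gives $L<M$.

For (P1) with $j=m$, (11) gives $|b|=\beta\ge1/2$. Lemma 3(c) then yields $(C/(4M))^m\le16$, a contradiction.

For (P2) with $j=2m$, we have $b=0$. For $j=2m+1$, Lemma 3(c) and (11) give
$$|b|\le8K^2(4M/C)^m(L/C)^{m+1}\le(L/C)^{m+1}.$$
In both cases take $\ell=\ell_0L/M\le\min(L,\ell_0)$. Then $L/C\le10^{-8}t$, so (9) holds. Proposition 2 gives $\rho\ge1$, again a contradiction. □

**Proof of Theorem 3.** Take $K=1$, $C'=5C^2$ and $r=\alpha/(1+\alpha)$. Then $r\ge\frac12\min(\alpha,1)>Cr_j$. In the normalization $s=1$, (3) gives
$$\mu=\frac{\alpha^2}{1+2\alpha}\ge r^2,\qquad 1-\beta=\frac{2\alpha}{1+2\alpha}\le\frac{2\mu}r.$$
So (11) holds as before, and $b=0$.

If $L\ge M$, Lemma 3(b) shows that $\rho\ge1$. If $L<M$, Proposition 2 applies with $\ell=\ell_0L/M$. It gives $\rho\ge1$, the periodic orbit, and the open set of starting points. Finally, $\alpha\le\kappa^{-1/2}$ implies $L\le\alpha^2\kappa\le1<M$, so this second case applies. □
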